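# A Short Proof of the Hardness of Detecting a Second Nash Equilibrium in Structured Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical games describe interactions among many agents, each of whom cares about only a few others. Blum, Shelton, and Koller proved that it is NP-hard to decide whether such a game has more than one Nash equilibrium, even with two actions per agent and families of constant size. This paper gives a short proof of their theorem, directly from satisfiability. All agents share one payoff rule, under which mixed equilibria require no case analysis. The reduction lowers the stated family size from five to three, or to four if the graph must be undirected. We also give a short proof of their bound on the cost of computing the payoff Jacobian of a multi-agent influence diagram.

## 1. Introduction

Game theory provides a language for reasoning about interacting agents, but the payoff tables of a game grow exponentially with the number of agents. Structured representations avoid this growth by recording who affects whom. Two of the best known are *graphical games* (Kearns, Littman, & Singh, 2001) and *multi-agent influence diagrams*, or MAIDs (Koller & Milch, 2001).

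A compact game need not be easy to analyze. Blum, Shelton, and Koller (2006, BSK hereafter) state in their Theorem 6 that detecting a second Nash equilibrium is NP-hard for graphical games with families of size at most $d$ and at most $k$ actions per agent, for all constants $d\ge5$ and $k\ge2$. Their reduction uses a line of clause agents and, for each variable, a line of literal agents. Most of the proof is spent controlling mixed strategies. It needs one propagation argument for the clauses, another for the literals, and a rounding argument for literals that still randomize.

We remove all three arguments by giving *every* agent an action that guarantees its highest possible payoff. A mixed profile is then an equilibrium exactly when all of its possible outcomes are pure equilibria. What remains is to evaluate a formula built from AND and OR. The only outside fact used in the hardness proof is the NP-hardness of satisfiability for formulas in conjunctive normal form (Cook, 1971).

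### 1.1 Outline

Section 2 gives the definitions. Section 3 contains the main theorem, its complete proof, and its corollaries; the extension to undirected graphs is proved in Appendix A. Section 4, which is independent of Section 3, treats the MAID Jacobian. Section 5 discusses earlier work and the origins of the ideas used here.

## 2. Graphical Games

A game has a finite set $N$ of agents. Each agent $n$ has a finite set of actions and receives a payoff $G_n(\mathbf a)$ at each *action profile* $\mathbf a$, which lists one action per agent. In a *strategy profile* $\sigma$, the agents choose their actions at random, independently of one another. The profile is a *Nash equilibrium* if no agent can raise its expected payoff $G_n(\sigma)$ by changing only its own distribution. We identify action profiles with *pure* strategy profiles, those in which nobody randomizes.

A graphical game comes with a directed graph on $N$. The *family* of $n$ consists of $n$ and its parents, and $G_n$ is given as a table indexed by the actions of that family. This is the definition used by BSK. In an *undirected* graphical game, the family of $n$ consists of $n$ and all its neighbors.

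## 3. Computational Complexity

**Theorem 1.** *Fix $d\ge3$ and $k\ge2$. Given a graphical game with families of size at most $d$ and at most $k$ actions per agent, it is NP-hard to decide whether the game has more than one Nash equilibrium.*

*Proof.* Let $\varphi$ be a formula in conjunctive normal form with at least two clauses, none of them empty. Bracket it so that every $\wedge$ and $\vee$ has two arguments. The agents are the two literals of each variable, together with the compound subformulas of $\varphi$, including $\varphi$ itself. Each agent has actions $0$ and $1$, and a *condition*:

| Agent | Condition |
|---|---|
| $\psi\wedge\chi$ | $\psi$ plays $1$ and $\chi$ plays $1$ |
| $\psi\vee\chi$ | $\psi$ plays $1$ or $\chi$ plays $1$ |
| literal $x$ | $\varphi$ plays $1$ and the opposite literal $\bar x$ plays $0$ |

An agent receives $-1$ if it plays $1$ while its condition fails, and $0$ otherwise. Its parents are the agents named in its condition, so families have size at most three, and the game can be written down in polynomial time.

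Call an action profile *valid* if nobody receives $-1$. The all-zero profile $\mathbf 0$ is valid.

**Claim 1.1.** *A strategy profile is an equilibrium if and only if every action profile to which it gives positive probability is valid.*

*Proof.* No payoff exceeds $0$, and action $0$ guarantees $0$. An agent is therefore playing a best response exactly when it receives $-1$ with probability zero. □

**Claim 1.2.** *There is a valid profile other than $\mathbf 0$ if and only if $\varphi$ is satisfiable.*

*Proof.* Given a satisfying assignment, let every agent play its truth value. This profile is valid, and $\varphi$ plays $1$ in it.

Conversely, take a valid profile in which some agent plays $1$. A compound formula that plays $1$ has an argument that plays $1$, so by descending we reach a literal that plays $1$. By that literal's condition, $\varphi$ plays $1$. Opposite literals never both play $1$, so some assignment makes true all the literals that play $1$. By induction on subformulas, using the first two rows of the table, it makes true every agent that plays $1$. In particular, it satisfies $\varphi$. □

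By the two claims, $\mathbf 0$ is the only equilibrium if $\varphi$ is unsatisfiable, and there is a second pure equilibrium if $\varphi$ is satisfiable. ∎

The two corollaries drawn by BSK follow as in their paper. First, our games have either two pure equilibria or no equilibrium other than $\mathbf 0$, so restricting probabilities to a grid does not change the answer.

**Corollary 2.** *For any grid of probabilities containing $0$ and $1$, it is NP-hard to decide whether a graphical game has more than one Nash equilibrium on that grid.*

Second, a graphical game can be written as a MAID. Each agent gets a parentless decision node, and a utility node whose parents are the decisions of its family. In our games these utility nodes have at most three parents.

**Corollary 3.** *It is NP-hard to decide whether a MAID has more than one Nash equilibrium, even if all families have size at most four.*

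The original definition of Kearns et al. (2001) uses undirected graphs, as does the construction of BSK. The usual way of limiting fan-out in a circuit extends our reduction to that setting.

**Theorem 4.** *For $d\ge4$ and $k\ge2$, the problem of Theorem 1 is NP-hard for undirected graphical games.*

*Proof.* See Appendix A. ∎

## 4. Exploiting Structure

The algorithms of BSK repeatedly compute a Jacobian of the payoffs. Their bound for graphical games (their Theorem 10) is a direct count of operations, which we do not try to shorten. Their bound for MAIDs (their Theorem 11) is obtained from joint distributions over pairs and triples of cliques. We show that one ordinary propagation per row is enough.

### 4.1 The Jacobian for MAIDs

A MAID is a directed acyclic graph of chance, decision, and utility nodes. An outcome $z$ assigns values to the chance and decision variables. We take each of these variables to have at least two values, and each agent to have a decision. The payoff is $G_n(z)=\sum_{U\in\mathcal U_n}U(z)$, where each utility node $U$ of agent $n$ is a function of its parents.

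Let $\mathbf D_n$ consist of the decisions of $n$ and their parents. Under perfect recall, which BSK assume, this is the family of the last decision of $n$. A *sequence* $h$ of $n$ is an assignment to $\mathbf D_n$. Its *realization probability* $\sigma_n(h)$ is the product of the probabilities of $n$'s choices in $h$; the algorithm of BSK keeps all these numbers positive. Outcomes have distribution

$$
P_\sigma(z)=\prod_{X\text{ chance}}P(z_X\mid z_{\mathit{Pa}_X})\prod_{n\in N}\sigma_n(z_{\mathbf D_n}).
$$

Write $z\sim h$ if $z$ agrees with $h$. The *deviation function* is $V^G_h(\sigma)=\sum_{z\sim h}G_n(z)P_\sigma(z)/\sigma_n(h)$. It does not depend on $\sigma_n$ and is linear in each other agent's table. Its Jacobian is thus zero at pairs of sequences of the same agent, and for a sequence $h'$ of $n'\ne n$,

$$
\nabla V^G_{h,h'}(\sigma)=\frac{1}{\sigma_n(h)\,\sigma_{n'}(h')}\sum_{z\sim h,\;z\sim h'}G_n(z)P_\sigma(z). \tag{1}
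$$

### 4.2 Computational Complexity

A *clique tree* is a tree of sets of variables, called cliques, such that the cliques containing any one variable form a subtree. The family of each chance or decision node, and the parent set of each utility node, must lie within some clique. Suppose we are given a tree with $\ell$ cliques, each having at most $c$ joint assignments. Like BSK, we count arithmetic operations and use standard clique tree inference as a subroutine.

The form we need is the following (Shafer & Shenoy, 1990; Aji & McEliece, 2000). *Given one table per clique, with entries in a commutative ring, the marginals of their product on all the cliques can be computed in $O(\ell c)$ ring operations.* No division is needed: at each clique, the products that omit one incoming message are formed from prefix and suffix products.

**Theorem 5.** *For a MAID with $u$ utility nodes, $\nabla V^G(\sigma)$ can be computed in time $O(\ell^2c^2\log^2c+uc)$. In particular, it can be computed within the bound $O(\ell^2c^3+u|N|c^4)$ of BSK.*

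*Proof.* Work in the ring $\mathbb R[t]/(t^2)$, whose operations take constant time. For a sequence $h$ of agent $n$, put

$$
F_h(z)=\mathbb 1[z\sim h]\;P_\sigma(z)\prod_{U\in\mathcal U_n}\bigl(1+tU(z)\bigr)=\mathbb 1[z\sim h]\;P_\sigma(z)\bigl(1+tG_n(z)\bigr).
$$

The sum in (1) is the coefficient of $t$ in the marginal of $F_h$ on $\mathbf D_{n'}$, evaluated at $h'$. The first expression for $F_h$ is a product of tables that each fit within a clique, and each $\mathbf D_{n'}$ also lies within a clique. One propagation therefore gives all of row $h$, in time $O((\ell+|N|)c)$.

A clique holds at most $\log_2c$ chance and decision variables. Hence the number of these variables, and with it $|N|$, is at most $\ell\log_2c$. Multiplying the factors of $P_\sigma$ into clique tables costs $O(\ell c\log c)$. Making a copy for each agent and multiplying in its utility factors costs $O(|N|\ell c+uc)$ in total. Finally, there are at most $|N|c$ rows, which together cost $O(\ell^2c^2\log^2c)$. ∎

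## 5. Discussion and Conclusions

### 5.1 Related Work on Graphical Games

Gilboa and Zemel (1989) proved that detecting a second equilibrium is NP-hard for two agents with many actions. Conitzer and Sandholm (2003) gave a reduction in which a default equilibrium is unique exactly when a formula is unsatisfiable. BSK carried this plan over to many agents with two actions each, and we follow it as well.

The proof of BSK is the closest to ours, and we take two ideas from it. One is feedback from the formula that pushes the literals into a default state. The other is that their clause agents have a weakly dominant action, so a clause can play *true* only if every joint action of positive probability satisfies it. Claim 1.1 applies this observation to all agents at once. The literal agents of BSK are instead paid to agree with their neighbors, which is why their mixed strategies need separate treatment.

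Representing gates by agents is standard (Greco & Scarcello, 2005; Schoenebeck & Vadhan, 2012). Greco and Scarcello prove hardness of a problem called ANOTHER-NASH, which asks for an equilibrium differing from a given one *on a specified set of agents*. Their games have an equilibrium for every truth assignment, so that reduction does not give Theorem 1. It also uses a gadget at each variable to force pure play, which we do not need.

Claim 1.2 concerns nontrivial solutions of Boolean constraints, a kind of problem studied by Creignou and Hébrard (1997). Gilboa and Nisan (2022) prove hardness of detecting a nontrivial *pure* equilibrium in public goods games on graphs. Ghosh, Goldberg, and Hollender (2026) study the different problem of computing an equilibrium that is promised to be unique. We use none of these results.

### 5.2 Related Work on MAIDs

Equation (1) and the use of clique trees to evaluate it are due to BSK. Propagating probabilities and utilities together is familiar from influence diagrams (Jensen, Jensen, & Dittmer, 1994), and $\mathbb R[t]/(t^2)$ is the expectation semiring of Eisner (2002). Reading derivatives off marginals is also well known (Darwiche, 2003). Theorem 5 applies these tools one row at a time.

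### 5.3 Conclusion and Further Work

The hardness theorem of BSK follows from one payoff rule and an induction on subformulas. The rule relies on ties: an agent whose condition holds is indifferent between its actions, as are the satisfied clause agents of BSK. It would be interesting to find an equally short proof for games without such ties.

## Appendix A. Proof of Theorem 4

*Proof.* Start from the game of Theorem 1. Say that $p$ *reads* $q$ if the phrase "$q$ plays $1$" occurs in the condition of $p$. For each agent $q$, with readers $p_1,\dots,p_s$, add *relay* agents $q_1,\dots,q_s$, and put $q_0=q$. The condition of $q_i$ is "$q_{i-1}$ plays $1$." In the condition of $p_i$, replace $q$ by $q_i$. All agents use the same payoff rule as before, so Claim 1.1 still holds.

Join each agent by undirected edges to the agents named in its condition. A relay $q_i$ is adjacent only to $q_{i-1}$, $p_i$, and possibly $q_{i+1}$. An original agent is adjacent only to its first relay and to the at most two agents that it names, since opposite literals name each other. Families therefore have size at most four.

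A nonzero valid profile of the old game extends to one of the new game by letting each $q_i$ copy $q$. Conversely, in a valid profile of the new game, if $q_i$ plays $1$ then so does $q$. Deleting the relays from a nonzero valid profile thus leaves a nonzero profile. It is valid because each new condition of an original agent implies its old one. Claim 1.2 therefore holds for the new game too, and the theorem follows. ∎

BSK remark after their proof that their games have finitely many equilibria. We can arrange this as well, with undirected families of size at most five. Give each agent $q$ of the last game a twin $q'$ with condition "$q$ plays $1$," and conjoin "$q'$ plays $1$" to the condition of $q$. The valid profiles are the previous ones, with each twin copying its partner. By Claim 1.1, twins agree with probability one in any equilibrium. Since they act independently, neither randomizes, so every equilibrium is pure.
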